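# VT-SCF: A Variable Target Self-Calibrating Filter with Near-Bayes Accuracy for All Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for cluster particle filters rest on weak interactions and the decay of correlations. We study a hidden spatiotemporal Markov random field of varying dimension whose targets meet in small random groups. Interactions may be arbitrarily strong, and correlations need not decay. We introduce the variable target self-calibrating filter (VT-SCF), a fully online algorithm with cost and memory linear in the current number $n_t$ of targets. Assuming a stable macroscopic equilibrium and one identifiable measurement, we prove that its marginals stay within any prescribed $\varepsilon$ of the exact filter, up to a term of order $\int_0^T e^{-cn_t}dt$. A population of fixed size with known initial state is thus tracked for a time exponential in its size. A population that changes slowly and outgrows $\log t$ is tracked for all time from an arbitrary prior, with no knowledge of its initial state.

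**Keywords:** nonlinear filtering, varying dimension, time-varying graphs, curse of dimensionality, message passing.

## 1. Introduction

Subsection 1.1 describes the problem, Subsection 1.2 our results, and Subsection 1.3 the layout.

### 1.1. Background and motivation

Khan et al. (2005) used Markov random fields to track a changing set of interacting targets. Ning (2024) generalized their model to hidden spatiotemporal Markov random fields of varying dimension (HSTMRF-VD), and sought a fully online filter whose error grows with neither time nor dimension. The resulting VT-MRF-SPF extends the block particle filter of Rebeschini and van Handel (2015) to partitions that evolve in time.

This approach has two restrictions. Its analysis needs interactions weak enough for the Dobrushin comparison theorem. Also, cutting interactions between clusters creates a bias that more particles cannot remove. Both restrictions appear in Ning and Ionides (2023). Twisting leaves the bias in place (Ning, 2026), and recent bounds for localized ensemble Kalman filters contain a similar term (Cheng et al., 2026).

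On a rapidly changing contact network there are no good clusters, and belief propagation is the natural alternative (Altarelli et al., 2014). Ghio et al. (2023) give numerical evidence for its optimality in epidemic models. It is not optimal in general. On sparse random graphs the posterior can depend on remote data that local algorithms cannot exploit (El Alaoui and Montanari, 2019; see also Gu and Polyanskiy, 2023), and inference from noisy parities is conjectured to be intractable (Alekhnovich, 2003).

Time is a further obstacle. The usual analysis of message passing requires the whole computation to be a tree, which permits about $\log n$ iterations on $n$ targets. An online filter iterates forever.

### 1.2. Our contributions

We overcome these obstacles for targets that meet uniformly at random.

- Theorem 3.2 is an error bound for finite populations and arbitrary horizons. It needs no bound on the interaction strength and allows deterministic kernels.
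- Theorem 3.3 shows that varying dimension removes the need for initialization. The filter searches exhaustively once, while the population is small. It then stays near-optimal at linear cost however large the population becomes.
- In the example of Section 4, the filter identifies 90% of the binary states at all large times. Every estimator based on a bounded neighborhood identifies fewer than 51%.

The proof has three ingredients. An entropy comparison produces a finite message-passing scheme on a time window that reproduces its own accuracy and predicts almost as well as the exact filter. Causality keeps messages conditionally independent long after the computation has ceased to be a tree, because an event is discarded before its influence can travel around a typical cycle. Finally, the filter estimates the law of its own messages and corrects it at every step, so errors do not accumulate.

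The closest earlier idea is spatial coupling, in which a built-in seed lets good decoding spread along a designed chain (Kudekar et al., 2011; Donoho et al., 2013; Kumar et al., 2014), possibly through a moving window (Iyengar et al., 2013). Those analyses concern the deterministic limit of infinite block size. We also borrow the concentration argument of Richardson and Urbanke (2001), the sliding method of Berestycki and Nirenberg (1991), and quantization by channel upgrading (Tal and Vardy, 2013).

Our state and observation spaces are finite, and the bounds concern single-target marginals. The constants are not explicit and may be very large.

### 1.3. Organization of the paper

Section 2 defines the model. Section 3 gives the algorithm and the theorems, and Section 4 treats an example. The Supplement contains the proofs.

## 2. Model description

### 2.1. Targets and events

Let $\mathbb X$ be a state space with $q\ge2$ elements and $\mathbb Y$ a finite set of marks. Time is continuous. The *identifier* $K_t\subset\mathbb N$ is the set of targets present at time $t$. It is a given right-continuous step function, with $n_t=\operatorname{card}(K_t)<\infty$. A target enters at most once, with a state drawn independently from a given law. The hidden state is $X_t=(X_t^v)_{v\in K_t}$.

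There are finitely many *event types* $e$. Each has an arity $k_e\le k$, a rate $\lambda_e>0$ and a Markov kernel
$$P_e(x',y\mid x),\qquad x,x'\in\mathbb X^{k_e},\ y\in\mathbb Y .$$
We assume $n_t\ge k$. Events of type $e$ occur as a Poisson process of intensity $\lambda_en_t$. Each event picks a uniform ordered tuple of $k_e$ distinct targets, changes their states from $x$ to $x'$, and emits the mark $y$, according to $P_e$. We choose the time unit so that
$$\sum_e k_e\lambda_e=1. \tag{1}$$
Each target then takes part in events at rate one.

One type $*$ is a *measurement*: $k_*=1$ and $P_*(x',y\mid x)=\mathbf 1_{\{x'=x\}}\,g(x,y)$.

### 2.2. Relation to the HSTMRF-VD model

This is a continuous-time, finite-state counterpart of the model of Ning (2024). An event may update a clique by a normalized density proportional to $\widetilde f(x')\prod_pf(x_p'\mid x_p)$, and then measure its members.

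Fast turnover is described by a one-target event that replaces its target with a newcomer. Adding a vacant state to $\mathbb X$ allows hidden, state-dependent entries and exits. The slowness condition below restricts neither mechanism.

### 2.3. The mean-field equation

Let $\nu_t$ be the empirical law of $(X^v_t)_{v\in K_t}$. In a large population it approximately follows
$$\dot\mu=\sum_e\lambda_e\sum_{p=1}^{k_e}(\mu^{\otimes k_e}P_e)_p-\mu, \tag{2}$$
where $(\cdot)_p$ denotes the law of the $p$th new state. We fix an equilibrium $\nu$ of (2).

## 3. Main results

### 3.1. Graphical notation and distances

The *event graph* has the events as its vertices. For each participant, an event has an *input leg* (sign $-$) and an *output leg* (sign $+$). The *neighbor* across a leg is the previous or next event of that participant, respectively, if there is one. The stretch between them is a *segment*, and it carries a constant state. All degrees are at most $2k$.

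We write $\|\cdot\|$ for the $\ell^1$ norm of a vector and for the largest $\ell^1$ norm of a row of a matrix. A *channel* is a stochastic matrix. The identifier is *$\gamma$-slow* if, for every $t\ge0$, at most $\gamma n_t$ entries and exits occur in $(t,t+1]$.

### 3.2. Problem formulation

Let $\mathcal F_0$ be the prior information. Given $X_0$, everything after time $0$ is independent of $\mathcal F_0$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and by the times, types, participants and marks of the events up to $t$. The exact filter has marginals
$$\pi_t^v=\mathbb P(X_t^v\in\cdot\mid\mathcal F_t).$$
We measure the error of an approximation $\widehat\pi$ by
$$\operatorname{Err}_T=\frac1{n_T}\sum_{v\in K_T}\mathbb E\,\|\widehat\pi_T^v-\pi_T^v\|^2 .$$

### 3.3. Algorithm

Fix an integer $m\ge2$ and a width $\tau$ with $1/\tau\in\mathbb N$, and put $W=m\tau$. At time $t$ the filter stores the events in $(t-W,t]$. This window is divided into bins $1,\dots,m$ of length $\tau$, oldest first. A leg of an event in bin $i$ has *class* $\sigma=(i,\pm)$ and holds a *label* from a finite set $A_\sigma$. The sets $A_{1,-}$ and $A_{m,+}$ are singletons. The other classes are called *inner*.

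The *report* of an event across one of its legs lists its bin, its type, the position of that leg, its mark, and the labels on its **other** legs.

Suppose we are given channels $R_\sigma$ from $\mathbb X$ to $A_\sigma$. An *ideal event* in bin $j$ is generated as follows. A pair $(e,p)$ with $p\le k_e$ is chosen with probability $\lambda_e$. The inputs are i.i.d. $\nu$, and the outputs and mark follow $P_e$. The legs are labelled independently by applying $R_{j,\pm}$ to their states. By (1) and (2), the input and the output at position $p$ both have law $\nu$.

Let $O_{j,-}$ be the channel from the state of output leg $p$ to the report across it. Let $O_{j,+}$ be the corresponding channel for input leg $p$. The sign is that of the leg receiving the report. With a blank symbol $\circ$ and weights $w_r=\tau e^{-(r+1)\tau}$, define
$$\mathsf Q_{i,\pm}(R)=\sum_{j:\ \pm(j-i)>0}w_{|i-j|}\,O_{j,\pm}+\Big(1-\sum_{j:\ \pm(j-i)>0}w_{|i-j|}\Big)\delta_\circ . \tag{3}$$
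We call $(\tau,m,R)$ a *plan* if, for every inner class $\sigma$,
$$R_\sigma=\mathsf Q_\sigma(R)\,S^0_\sigma\quad\text{for some channel }S^0_\sigma\text{ with strictly positive entries.} \tag{4}$$
A plan is a finite object, fixed offline.

The remaining parameters are a tolerance $\delta$, a step $h$ dividing $\tau$, and finite $\delta/2$-nets $\mathcal S_\sigma$ of channels of the same shape as $S^0_\sigma$. Let $G^\dagger$ be a left inverse of the matrix $G(y,x)=\nu(x)g(x,y)$. It exists under Assumption 3.1 below.

**Algorithm 1 (VT-SCF).** The input is a list $\mathcal L\subseteq\mathbb X^{K_0}$ of candidate initial states. One copy is run for each $x\in\mathcal L$.

*Initialization.* Simulate the model with $n_0$ targets on $(-W,0]$, starting from i.i.d. $\nu$ states. Label each simulated leg by applying $R_\sigma$ to its state. Identify the simulated targets with $K_0$ so that their final states agree with $x$ as often as possible.

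*Sweep at each time $t=h,2h,\dots$*

1. Move the window. Give fixed default labels to events that are new or have changed bin. Attach to each target a *probe*, which is a temporary input leg at time $t$ that sends no report.
2. Give each leg and each probe a *reading*. Suppose it lies at time $s$ in bin $i$, and its neighbor lies at time $s'$ in a bin $j\ne i$. It then reads the neighbor's report with probability $e^{|s-s'|-(|i-j|+1)\tau}$. In all other cases it reads $\circ$.
3. For each inner class $\sigma=(i,\pm)$, let $\widehat p_\sigma$ be the empirical joint law of the mark and the reading on the $\pm$ leg, over the measurement events in bin $i$. Put $\widehat Q_\sigma=G^\dagger\widehat p_\sigma$.
4. Choose $S_\sigma\in\mathcal S_\sigma$ with $\|\widehat Q_\sigma S_\sigma-R_\sigma\|\le\delta$. Stop this copy if step 3 or step 4 is impossible.
5. Relabel each leg and probe of an inner class $\sigma$ by applying $S_\sigma$ to its reading.

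*Output.* Use the first copy that is still running. If the probe of $v$ has label $\xi$, return $\widehat\pi_t^v(x)\propto\nu(x)R_{m,-}(x,\xi)$. If no copy is running, return $\nu$.

With $M$ copies, the expected work per unit time and the expected number of stored words are $O(Mn_t)$. No observation older than $W$ is kept.

### 3.4. Assumption

**Assumption 3.1.**

1. The equilibrium $\nu$ of (2) is asymptotically stable and has full support.
2. The measurement matrix $g$ has rank $q$.

The first condition concerns only the proportions of the states. For example, suppose every kernel preserves $\nu^{\otimes k_e}$ and one type replaces its target by a fresh draw from $\nu$. Then the relative entropy of $\mu_t$ with respect to $\nu$ decays exponentially, so $\nu$ is stable and attracts every solution. The second condition allows arbitrarily rare and noisy measurements.

### 3.5. Algorithmic error bound

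**Theorem 3.2.** *Under Assumption 3.1, for every $\varepsilon>0$ there are parameters for Algorithm 1 and constants $\gamma,c,C>0$, depending only on $\varepsilon$, $\nu$ and $(\lambda_e,P_e)_e$, with the following property. Let the identifier be $\gamma$-slow, let $\mathcal L$ be an $\mathcal F_0$-measurable list of at most $M$ candidates, and put*
$$p_0=\mathbb P\big(X_0\notin\mathcal L\ \text{ or }\ \|\nu_0-\nu\|>\gamma\big).$$
*Then, for every integer $T\ge C$,*
$$\operatorname{Err}_T\le\varepsilon+C\Big(p_0+\int_0^Te^{-cn_t}\,dt+Me^{-cn_T}\Big). \tag{5}$$

The bound improves with the dimension. Suppose $n_t\equiv n$ and $X_0$ is a known state with proportions within $\gamma$ of $\nu$. Then $M=1$ and $p_0=0$, and the error is at most $\varepsilon+2Ce^{-cn/2}$ up to time $e^{cn/2}$.

### 3.6. Tracking for all time without initialization

**Theorem 3.3.** *Let Assumption 3.1 hold, and suppose that $\nu$ attracts every solution of (2). Suppose that $n_t/\log t\to\infty$, and that the number of entries and exits in $(t,t+1]$ is $o(n_t)$. For every law of $X_0$ and every $\varepsilon>0$, there is an online filter with expected work per unit time and expected memory $O(n_t)$ such that*
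$$\sup_{T\in\mathbb N}\operatorname{Err}_T\le\varepsilon .$$

This covers growth like $(\log t)^2$, like any power of $t$, or like $e^{\sqrt t}$. The constant in $O(n_t)$ depends on $\varepsilon$, the model and the identifier. The theorem does not give an efficient cold start in a population that is already large.

## 4. Analysis of an example

Let $\mathbb X=\{0,1\}$. Initial and entering states are independent fair bits, and $\mathcal F_0$ is trivial. There are three event types:

- replacement of a state by a fair bit, with rate $\rho$;
- exact measurement, with rate $\rho/500$;
- observation of the parity of three targets, flipped with probability $10^{-4}$, with rate $10\rho$.

The value of $\rho$ is fixed by (1), so $31\rho<1$. The uniform law is stable and attracts every solution of (2). Take any identifier as in Theorem 3.3.

**Local estimators fail.** A neighborhood of fixed radius is asymptotically a tree (Lemma S1.1). Give the estimator the noiseless parities. The data behind a leg then either determine its state or say nothing about it. Suppose they determine it with probability at most $f=1/250$ at one depth. At the next depth this probability is at most
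$$\rho/500+30\rho\,(f+4f^2)\le31\rho f\le f .$$
So every estimator of fixed radius guesses a state correctly with probability at most $0.502+o(1)$ as $T\to\infty$.

**The VT-SCF succeeds.** With $n$ targets, the marks on $[0,L]$ are determined by the flips and by $n(1+\rho L)$ fair bits on average. Their entropy per target and unit time is therefore at most $\rho+1/L+0.015\rho$ bits. By Proposition S1.6, the predictive entropy of the plan exceeds this by an arbitrarily small amount.

A parity of independent bits has at least the entropy of one of them. Hence, for small $\varepsilon$, a state has entropy at most $0.11$ bits given its label. The likelier value is then wrong with probability at most $0.055$. By the calibration established in Section S2, the filter guesses at least 90% of the states correctly in expectation, at all large times.

Thus the exact filter is far from every local function of the data, although it can be approximated online at linear cost.

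# Supplement

Assumption 3.1 holds throughout. The constants $c,C$ may change from line to line. They never depend on the time or the population size.

## S1. Preliminary proofs

### S1.1. Local approximation from an arbitrary past

Give each event independent *seeds*: a uniform variable from which its outputs and mark are computed, and all coins used at its legs.

Fix $t_0<t_1$, put $n=n_{t_0}$, and condition on everything up to time $t_0$. This fixes $X_{t_0}$. We may also retain an *old graph* of earlier events, with arbitrary marks and labels. Events in $(t_0,t_1]$ are *new*. The *ancestors* of an event are the new events reached from it by following segments backward in time.

The *branching model* rooted at an event of type $e$ at time $s$ is grown as follows. Behind each leg, move an independent $\operatorname{Exp}(1)$ time, backward for an input leg and forward for an output leg.

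- If the time reached lies in $(t_0,t_1]$, put a new event there. Its type and position are $(e',p)$ with probability $\lambda_{e'}$. Continue behind its other legs.
- If the time exceeds $t_1$, stop.
- If the time precedes $t_0$, draw a uniform target $v$ and give the leg the state $X_{t_0}^v$. Attach at $v$ a fresh copy of the old graph, and continue forward from $t_0$ along the other targets of that copy.

The seeds then determine all new states and marks. Write $\mathbb E_{e,s}$ for expectation in this model. A probe is a root with a single input leg. The construction has three properties.

**(B1)** The branches behind the input legs are independent, and each determines the state of its leg. The branch behind an output leg depends on everything else only through the state of that leg.

**(B2)** A new event found behind a leg carries, behind its other legs, branches generated like those of a root.

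**(B3)** An input leg at time $s$ has state law $\mu_s$, where $\mu$ solves (2) with $\mu_{t_0}=\nu_{t_0}$. This follows by conditioning on the previous event.

**Lemma S1.1.** *Given $d$, $L$ and $\epsilon>0$, there are $\gamma,c,C>0$ such that the following holds whenever $t_1-t_0\le L$ and the identifier is $\gamma$-slow.*

*(a) Insert an event at time $s\in(t_0,t_1]$ on a uniform tuple. If $n\ge C$, its $d$-neighborhood, together with all ancestors and seeds, can be coupled with that of the branching model so that they agree with probability at least $1-\epsilon$.*

*(b) Let $\Phi\in[0,1]$ be a function of the times, types, seeds, states, marks and old labels within distance $d$ of an event. With probability at least $1-Ce^{-cn}$,*
$$\Big|\frac1n\sum_{a\text{ new}}\Phi(a)-\sum_e\lambda_e\int_{t_0}^{t_1}\mathbb E_{e,s}\Phi\,ds\Big|\le\epsilon .$$
*The analogous bound holds for the average over the probes at $t_1$. Both bounds remain valid if at most $\gamma n$ states are overwritten during the run, in any manner.*

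*Proof.* **Step 1: truncation.** Call an event *regular* if no backward path of $D$ new events starts within distance $d+1$ of it. For a regular event, $\Phi$ is determined by the graph, the seeds and the data at time $t_0$ within distance $d'=d+D+2$. Regularity is determined by the same information.

In the branching model, such a path takes at least $D-d-2$ steps away from the root. These steps use independent exponential times whose sum is at most $L$. The root is therefore irregular with probability at most
$$(2k)^{d+2}k^DL^{D-d-2}/(D-d-2)!,$$
which is small for large $D$. It suffices to treat the indicator of regularity and its product with $\Phi$.

**Step 2: fixed population.** Explore the $d'$-neighborhood of the inserted event. It contains a bounded number of events, and each newly found event has uniformly chosen partners. With probability $1-O(1/n)$, no partner has been met before or lies within distance $2d'$ in the old graph of a target met before. Intervals already found empty alter the remaining rates by $O(1/n)$. By (1), the exploration therefore agrees with the branching model with probability $1-O(1/n)$. This proves (a).

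Mecke's formula for Poisson processes now identifies the mean in (b). Since degrees are bounded, adding or deleting one event changes each truncated sum by at most a constant. Given their number, the events are i.i.d. A Poisson tail bound and the bounded differences inequality (McDiarmid, 1989) give (b). The coins of the probes are $n$ further independent coordinates.

**Step 3: varying population.** Couple the event process with the one on the fixed set $K_{t_0}$. The number of events belonging to only one of them is Poisson with mean at most $C\gamma n$. Each such event, entry, exit or overwritten state affects a bounded number of $d'$-neighborhoods. Taking $\gamma$ small proves both claims. ∎

Part (a) concerns only the graph and the seeds. It therefore also applies to the modified dynamics used below.

**Lemma S1.2.** *Given $h,\gamma'>0$, there are $\gamma,c,C>0$ such that, for a $\gamma$-slow identifier and $T\ge1$,*
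$$\mathbb P\Big(\|\nu_0-\nu\|\le\gamma,\ \max_{t\in h\mathbb N,\,t\le T}\|\nu_t-\nu\|>\gamma'\Big)\le C\int_0^Te^{-cn_t}dt .$$

*Proof.* By asymptotic stability, there are $\gamma_1\le\gamma'$ and $L\in h\mathbb N$ such that solutions of (2) starting within $\gamma_1$ of $\nu$ stay within $\gamma'/2$, and are within $\gamma_1/2$ at time $L$.

By Lemma S1.1(b) and (B3), for small $\gamma\le\gamma_1$, the empirical law follows (2) to within $\gamma_1/2$ at the sweep times of each period of length $L$, except with probability $Ce^{-cn}$. Sum over the periods, noting that $n_t$ changes by a bounded factor within each. ∎

### S1.2. Posterior laws

Let $\mathcal A$ be the set of laws of random probability vectors on $\mathbb X$ with mean $\nu$. An observation channel $R$ for a state of law $\nu$ has a posterior law $[R]\in\mathcal A$. Every $F\in\mathcal A$ arises in this way, from the kernel $x\mapsto\alpha(x)F(d\alpha)/\nu(x)$.

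Write $F\preceq F'$ if $\int\varphi\,dF\le\int\varphi\,dF'$ for all continuous convex $\varphi$. The least element $\bot=\delta_\nu$ represents no information. The greatest element $\top$ represents knowledge of the state.

**Theorem S1.3** (Blackwell, 1953). *For observation kernels $R,Q$ on $\mathbb X$, one has $[R]\preceq[Q]$ if and only if $R=QS$ for some Markov kernel $S$.*

Consider an ideal event whose input and output labels have posterior laws $z=(z^-,z^+)$. Let $\Gamma^\pm(z)$ be the posterior law of its report channel $O_\pm$. By Theorem S1.3, $\Gamma^\pm$ is monotone.

By Bayes' formula, $\int\varphi\,d\Gamma^\pm(z)$ is a finite sum of integrals of $\|b\|\varphi(b/\|b\|)$ against products of $z^-$ and $z^+$. Here $b$ is a nonnegative vector that is multilinear in the incoming posteriors. Hence $\Gamma^\pm$ is weakly continuous and Lipschitz in total variation. Monotone sequences in $\mathcal A$ converge weakly, by compactness. Consequently, the monotone iterations below converge to fixed points.

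Let $H$ denote Shannon entropy. The *predictive entropy* of $F\in\mathcal A$ is
$$\mathsf H(F)=\sum_e\lambda_eH(Y_e\mid\alpha_1,\dots,\alpha_{k_e}),$$
where $Y_e$ is the mark of a type-$e$ event whose i.i.d. $\nu$ inputs are observed independently, with posteriors $\alpha_p\sim F$. The function $\mathsf H$ is continuous and decreasing.

For the exact filter, let $\widetilde Y_e$ be the mark of a hypothetical type-$e$ event at time $T$ on a uniform tuple $\mathbf v$, and put
$$\mathsf H_T=\sum_e\lambda_eH(\widetilde Y_e\mid\mathcal F_T,\mathbf v).$$
We will use the fact that the conditional entropy of a $\mathbb Y$-valued variable is uniformly continuous in the total variation distance of the joint law.

### S1.3. A lower bound for the exact filter

Fix an integer $L\ge1$. For a profile $z:[0,u]\to\mathcal A^2$, define
$$\begin{aligned}
(\mathsf U_uz)^-(s)&=e^{-s}\,\top+\int_0^se^{-(s-r)}\,\Gamma^-(z(r))\,dr,\\
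(\mathsf U_uz)^+(s)&=e^{-(u-s)}\,\bot+\int_s^ue^{-(r-s)}\,\Gamma^+(z(r))\,dr .
\end{aligned} \tag{S1}$$
This is the recursion for posterior laws in the branching model on $(0,u]$ with known i.i.d. $\nu$ initial states. Let $\bar z$ be the decreasing limit of $\mathsf U_L^d(\top,\top)$ as $d\to\infty$.

**Proposition S1.4.** *For every $\epsilon>0$ there are $\gamma',C>0$ such that, for a $\gamma'$-slow identifier, $T\ge L$ and $n_T\ge C$,*
$$\mathsf H_T\ge\mathsf H(\bar z^-(L))-\epsilon-C\,\mathbb P(\|\nu_{T-L}-\nu\|>\gamma').$$

*Proof.* Reveal $X_{T-L}$, and the states on the outer legs of the depth-$d$ branches behind the inputs of the hypothetical event. This can only decrease the entropy.

Given the graph, the law of states and marks factorizes over events. If the branches are disjoint trees without entries or exits, the inputs are therefore conditionally independent, with posteriors computed within their own branches. In the branching model started from $\nu$, these posteriors have law $(\mathsf U_L^d(\top,\top))^-(L)$.

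Choose $d$ large, then $\gamma'$ small, and apply Lemma S1.1(a). ∎

The *reference model* has $n$ fixed targets on $[0,L]$, with unobserved i.i.d. $\nu$ initial states. Put
$$\mathcal H_n=\frac1{nL}H(\text{all marks}\mid\text{event graph}),\qquad \mathcal H=\limsup_{n\to\infty}\mathcal H_n .$$

**Proposition S1.5.** $\ \mathcal H\le\mathsf H(\bar z^-(L))+(\log q)/L$.

*Proof.* Fix $\eta\in(0,1)$, and let $\mathsf EF=(1-\eta)F+\eta\top$, acting componentwise on profiles. This corresponds to revealing each segment independently with probability $\eta$. Let $z_u$ be the increasing limit of $(\mathsf U_u\mathsf E)^d(\bot,\bot)$. By induction on $d$, it increases with $u$. Extend $z_u^+$ by $\bot$ beyond $u$, and $\bar z^+$ by $\bot$ beyond $L$.

**Step 1: sliding.** We claim that
$$z_u(s)\succeq\bar z(s+L-u),\qquad 0\le s\le u\le L. \tag{S2}$$
This holds for $u=0$. Assume it for $u$, take $u<u'\le\min(u+\eta,L)$, and put $y(s)=\bar z(s+L-u')$. By the second line of (S1), for some $F\in\mathcal A$,
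$$y^+(s)=e^{-(u'-u)}\bar z^+(s+L-u)+(1-e^{-(u'-u)})F\preceq\mathsf Ez^+_{u'}(s).$$

Now $y^-$ is a fixed point of the monotone map
$$(\mathsf Vf)(s)=e^{-s}y^-(0)+\int_0^se^{-(s-r)}\,\Gamma^-(f(r),y^+(r))\,dr .$$
Since $\Gamma^-$ is Lipschitz, the Picard iterates of $\mathsf V$ converge to $y^-$ from any starting profile. The bound on $y^+$ gives $z^-_{u'}\succeq\mathsf Vz^-_{u'}$, and iterating gives $z^-_{u'}\succeq y^-$.

Thus $\mathsf Ez_{u'}\succeq y$ in both components. The second line of (S1) then gives $z^+_{u'}\succeq y^+$. This proves (S2).

**Step 2: chain rule.** In the reference model, disclose $X_0$ first. Then, for each event in time order, disclose its mark and, independently with probability $\eta$, each of its outputs. The disclosed states contribute entropy at most $(n+\eta nL)\log q$.

To predict a mark at time $u$, retain only the earlier disclosures within depth $d$. By Mecke's formula and Lemma S1.1(a), letting $n\to\infty$ and then $d\to\infty$,
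$$L\mathcal H\le(1+\eta L)\log q+\int_0^L\mathsf H(z_u^-(u))\,du .$$
By (S2), the integrand is at most $\mathsf H(\bar z^-(L))$. Let $\eta\to0$. ∎

### S1.4. A near-optimal plan

**Proposition S1.6.** *For every $\epsilon>0$ there is a plan with $\mathsf H([R_{m,-}])\le\mathcal H+\epsilon$.*

*Proof.* **Step 1: a perturbed model.** Divide $(0,L]$ into bins of length $\tau\le1/2$. In the reference model, *keep* a segment joining events at times $s'<s$ in bins $j<i$ with probability $e^{s-s'-(i-j+1)\tau}$, which is at least $e^{-2\tau}$. *Cut* every other segment between two events.

Across a cut, the later event receives a fresh state drawn from $\nu$. The cuts are observed. On each kept segment, the state is also refreshed with probability $\eta$, and this is not observed. Let $\mathcal H_n'$ be the normalized entropy of the marks given the graph and the cuts.

Run both models with the same seeds. The marks of an event agree unless a segment in its ancestry was cut or refreshed. This has probability at most $C_L(\tau+\eta)$, uniformly in $n$. Fano's inequality, applied to each mark, gives $\mathcal H_n'\le\mathcal H_n+\epsilon$ for small $\tau$ and $\eta>0$. Fix such values.

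**Step 2: a fixed point.** Let $\mathsf N_\eta F$ be the image of $F$ under $\alpha\mapsto(1-\eta)\alpha+\eta\nu$. Refreshing is reversible with respect to $\nu$, so $\mathsf N_\eta$ describes its effect in both time directions.

In the branching model on the first $m$ bins, a leg in bin $i$ has a kept segment to bin $j$, on the appropriate side, with probability exactly $w_{|i-j|}$. The recursion for posterior laws is therefore
$$z_\sigma=\mathsf N_\eta\,\mathsf Q_\sigma(z), \tag{S3}$$
where $\mathsf Q_\sigma(z)$ is (3) with $O_{j,\pm}$ replaced by $\Gamma^\pm(z_{j,-},z_{j,+})$ and $\delta_\circ$ by $\bot$. Let $z^{(m)}$ be the solution obtained by iterating from $\top$.

Expand $\mathcal H_n'$ by the chain rule in time order. For an event in bin $m$, consider the depth-$d$ branches behind its inputs within the first $m$ bins. Condition in addition on their marks and on the states of their outer legs.

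By Lemma S1.1(a), with probability tending to one these branches are disjoint trees, and none of the added variables descends from the event. The factorization used in Proposition S1.4 then applies. Letting $n\to\infty$ and then $d\to\infty$ gives
$$\liminf_n\mathcal H_n'\ge\frac\tau L\sum_{m=1}^{L/\tau}\mathsf H\big(z^{(m)}_{m,-}\big).$$
So for some $m$, the solution $z=z^{(m)}$ satisfies $\mathsf H(z_{m,-})\le\mathcal H+\epsilon$. We may take $m\ge2$, since $m=1$ gives the largest possible value $\mathsf H(\bot)$.

**Step 3: finite labels.** Fix an inner class $\sigma$, and let $\beta$ have law $F=\mathsf N_{\eta/2}\mathsf Q_\sigma(z)$. With positive probability a reading of this class contains a measurement of the state. Since $g$ has rank $q$, the covariance $\Sigma$ of $\beta$ is invertible on the vectors with sum zero.

Let $\zeta$ be a centered random vector with sum zero and sufficiently small supremum norm. Then
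$$\operatorname{Law}(\nu+\zeta)\preceq F. \tag{S4}$$
Indeed, given $\zeta$, the probability measure $(1+\zeta^{\mathsf T}\Sigma^{-1}(b-\nu))F(db)$ has mean $\nu+\zeta$, and it averages to $F$. Jensen's inequality gives (S4).

Put $\theta=(1-\eta)/(1-\eta/2)$. By (S3), $\alpha=\theta\beta+(1-\theta)\nu$ has law $z_\sigma$. Round $\alpha$ at random to a vertex $\alpha'$ of its cell in a fine triangulation of the simplex, so that $\mathbb E[\alpha'\mid\alpha]=\alpha$. The law $z_\sigma'$ of $\alpha'$ has finite support, and $z_\sigma'\succeq z_\sigma$. Moreover,
$$\alpha'=\theta\beta+(1-\theta)(\nu+\zeta),\qquad\zeta=\frac{\alpha'-\alpha}{1-\theta}.$$
Convexity and (S4) give $z_\sigma'\preceq F$. Put $z'_\sigma=\bot$ for the two classes that are not inner. By monotonicity,
$$z_\sigma\preceq z_\sigma'\preceq\mathsf N_{\eta/2}\mathsf Q_\sigma(z'). \tag{S5}$$

**Step 4: positivity.** Let $A_\sigma$ be the support of $z'_\sigma$, and put $R_\sigma(x,\xi)=z_\sigma'(\{\xi\})\,\xi(x)/\nu(x)$. Then $[R_\sigma]=z_\sigma'$. By (S5) and Theorem S1.3, there is a channel $S$ with
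$$R_\sigma=\big((1-\tfrac\eta2)I+\tfrac\eta2\mathbf 1\nu\big)\,\mathsf Q_\sigma(R)\,S=\mathsf Q_\sigma(R)\,\big((1-\tfrac\eta2)S+\tfrac\eta2\mathbf 1\nu R_\sigma\big).$$
Here $\mathbf 1$ is a column of ones, and we used $\nu\,\mathsf Q_\sigma(R)S=\nu R_\sigma$. The last factor is strictly positive, so (4) holds. Finally, $\mathsf H(z'_{m,-})\le\mathsf H(z_{m,-})$. ∎

### S1.5. One sweep

Fix a plan and one copy of the algorithm, and condition on $X_0$ and $\mathcal F_0$. For a sweep time $t$ and a number $\gamma'>0$, define $t_0$ and an event $B_t$ as follows.

- If $t\ge W+h$, put $t_0=t-h-W$ and $B_t=\{\|\nu_{t_0}-\nu\|\le\gamma'\}$.
- Otherwise put $t_0=-W$, and let $B_t$ be the event that the candidate equals $X_0$ and $\|\nu_0-\nu\|\le\gamma'$.

**Proposition S1.7.** *For all sufficiently small $\delta$ and $h$, there are $\gamma',c,C>0$ such that, for a $\gamma'$-slow identifier, the following holds outside an event of probability $Ce^{-cn_t}$. If $B_t$ occurs and the copy is running after time $t-h$, then it survives the sweep at $t$. In that case the empirical joint law of the states and labels of the probes is within $2\delta$ in $\ell^1$ of $\nu(x)R_{m,-}(x,\xi)$.*

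*Proof.* **Step 1: small deviations can be corrected.** For inner $\sigma$, the matrix $\mathsf Q_\sigma(R)$ has rank $q$. Indeed, the columns of the measurement reports from the adjacent bin with mark $y$ sum to $w_1\lambda_*g(\cdot,y)$.

Hence there is $\delta_0>0$ such that, for every channel $Q$ with $\|Q-\mathsf Q_\sigma(R)\|\le\delta_0$, the matrix
$$S=S_\sigma^0+Q^{\mathsf T}(QQ^{\mathsf T})^{-1}(R_\sigma-QS^0_\sigma) \tag{S6}$$
is well defined and positive. Its rows sum to one, and $QS=R_\sigma$. We require $3k\delta\le\delta_0/3$ and $2h/\tau\le\delta_0/3$.

**Step 2: freezing the feedback.** The channels $S_\sigma$ chosen during $(t_0,t]$ form one of a bounded number of sequences. Fix any such sequence, and run the sweeps with it regardless of the data. All readings and labels up to time $t$ are then functions of neighborhoods of radius $d=W/h+2$.

We may therefore apply Lemma S1.1(b), taking the window stored at $t_0$ as the old graph. A union bound makes its conclusions hold for all sequences at once, and hence for the one actually chosen.

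When $t_0=-W$ there is no old graph, and we use the simulated process followed by the real one. The proof of Lemma S1.1 applies, because the fixed-population events after time $0$ are exchangeable and independent of the identification. The simulated empirical laws at times $-W$ and $0$ are within $\gamma'$ of $\nu$, except with probability $Ce^{-cn_0}$. On $B_t$, the passage to the real states therefore overwrites at most $\gamma'n_0$ of them.

When there is an old graph, apply Lemma S1.1(b) to the preceding window as well, with $\Phi$ the indicator of a nearby cycle. This function depends only on the graph. Except with probability $Ce^{-cn_t}$, an arbitrarily small fraction of targets have an old cycle within distance $d$. We may thus replace each copy of the old graph in the branching model by its universal cover, at an arbitrarily small cost in probability. The branching model is now a tree.

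**Step 3: computation on the tree.** A report across a leg omits the label of that leg. By induction over sweeps, the reading and label of a leg at a given time depend only on the branch behind it, its state and its own coins. By (B1), the labels of a new event are conditionally independent given the states of its legs, and are independent of its mark given those states. The same is true of the readings. This uses nothing about the old labels: they are constants, and different branches contain different copies of them.

Consider, at sweep $t$, a leg of class $\sigma=(i,\pm)$ at time $s$. It reads a neighbor at time $s'$ in bin $j$ with density
$$e^{-|s-s'|}\,e^{|s-s'|-(|i-j|+1)\tau}=w_{|i-j|}/\tau .$$
This density depends on neither $s$ nor $s'$. The neighbor is new, so (B2) applies. By (B3), the input laws are $\nu+O(\gamma')$. Consequently a single channel $Q_\sigma$ describes, up to $O(\gamma')$, the readings of all legs and probes of class $\sigma$, whatever their time, type and position.

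If $t>h$, the same argument gives channels $Q_\sigma'$ for the sweep at $t-h$, whose window also lies after $t_0$. With $S_\sigma'$ the channel used in that sweep, its labels follow $R_\sigma'=Q_\sigma'S_\sigma'$ up to $O(\gamma')$. If $t=h$, or if $\sigma$ is not inner, put $R'_\sigma=R_\sigma$.

A neighbor that has not changed bin therefore reports like an ideal event with label channels $R'$. Those that have just arrived or changed bin occupy a fraction $h/\tau$ of each bin. Thus
$$\|Q_\sigma-\mathsf Q_\sigma(R')\|\le2h/\tau+O(\gamma'). \tag{S7}$$
Also, the mark and reading of a measurement event have joint law $GQ_\sigma+O(\gamma')$.

**Step 4: closing the loop.** Apply Lemma S1.1(b) to the measurement events at both sweeps and to the probes. For small $\gamma'$, outside an event of probability $Ce^{-cn_t}$,
$$\|\widehat Q_\sigma-Q_\sigma\|\le\delta/2,\qquad\|\widehat Q'_\sigma-Q'_\sigma\|\le\delta/2,$$
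where $\widehat Q'_\sigma$ is the estimate made at $t-h$ if $t>h$. Outside the same event, the empirical law of the probes is within $\delta/2$ of $\nu(x)(Q_{m,-}S_{m,-})(x,\xi)$.

The copy passed its test at $t-h$, or was initialized then, so $\|R_\sigma'-R_\sigma\|\le3\delta/2$. A report contains fewer than $2k$ labels. By (S7), for small $\gamma'$,
$$\|Q_\sigma-\mathsf Q_\sigma(R)\|\le3k\delta+2h/\tau+O(\gamma')\le\delta_0 .$$
Take $S$ from (S6) with $Q=Q_\sigma$. Any point of the net within $\delta/2$ of $S$ passes the test in step 4 of the algorithm, so the copy survives.

Every channel that passes the test satisfies $\|Q_\sigma S_\sigma-R_\sigma\|\le3\delta/2$. This gives the claim about the probes. ∎

## S2. Proofs of the main theorems

### S2.1. Proof of Theorem 3.2

Since $g$ has rank $q$, there is $\kappa>0$ with $\|bg\|\ge\kappa\|b\|$ for all row vectors $b$. Put $\epsilon=\lambda_*\kappa^2\varepsilon/8$, and choose an integer $L\ge(\log q)/\epsilon$. Propositions S1.5 and S1.6 give a plan with
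$$\mathsf H([R_{m,-}])\le\mathsf H(\bar z^-(L))+2\epsilon . \tag{S8}$$
Choose $\delta$ and $h$ small, then $\gamma'$ as in Propositions S1.4 and S1.7, and then $\gamma\le\gamma'$ as in Lemma S1.2. Let $T\ge L+1$. We may assume that $n_T$ exceeds any fixed constant, since otherwise (5) is trivial for large $C$.

**Step 1: calibration.** Let $\Omega_T$ be the event that all of the following hold:

- $X_0\in\mathcal L$ and $\|\nu_0-\nu\|\le\gamma$;
- $\|\nu_t-\nu\|\le\gamma'$ at all sweep times $t\le T$;
- the implication in Proposition S1.7 holds at all these times for the copy with candidate $X_0$;
- it holds at time $T$ for every copy.

Lemma S1.2 and Proposition S1.7 give
$$\mathbb P(\Omega_T^c)\le p_0+C\int_0^Te^{-cn_t}dt+CMe^{-cn_T}. \tag{S9}$$
On $\Omega_T$, the correct copy runs up to time $T$, by induction over sweeps. Whichever copy supplies the output, the empirical law of its probes is within $2\delta$ of $\nu(x)R_{m,-}(x,\xi)$.

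**Step 2: prediction.** Let $p_e$ be the conditional law of $\widetilde Y_e$ given $(\mathcal F_T,\mathbf v)$. Let $\widehat p_e$ be the law of the mark when the inputs have law $\bigotimes_p\widehat\pi_T^{v_p}$.

By (4), $R_{m,-}$ has positive entries. Hence $-\log\widehat p_e(\widetilde Y_e)$ is bounded by a constant depending only on the model and the plan. Sampling $\mathbf v$ with replacement changes its expectation by $O(1/n_T)$. For small $\delta$ and large $n_T$, Step 1 gives
$$\sum_e\lambda_e\,\mathbb E\big[-\log\widehat p_e(\widetilde Y_e)\big]\le\mathsf H([R_{m,-}])+\epsilon+C\,\mathbb P(\Omega_T^c).$$

The coins of the algorithm are independent of the model. So the left side equals $\mathsf H_T+\sum_e\lambda_e\,\mathbb E\,D(p_e\,\|\,\widehat p_e)$, where $D$ is relative entropy. By (S8) and Proposition S1.4,
$$\sum_e\lambda_e\,\mathbb E\,D(p_e\,\|\,\widehat p_e)\le4\epsilon+C\,\mathbb P(\Omega_T^c).$$

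**Step 3: states.** Every term of this sum is nonnegative. For the measurement type, $p_*=\pi_T^vg$ and $\widehat p_*=\widehat\pi_T^vg$, with $v$ uniform in $K_T$. Pinsker's inequality gives
$$\tfrac12\lambda_*\kappa^2\operatorname{Err}_T\le4\epsilon+C\,\mathbb P(\Omega_T^c).$$
Together with (S9), this is (5). ∎

### S2.2. Proof of Theorem 3.3

Take $\gamma,c,C$ from Theorem 3.2 with accuracy $\varepsilon/4$. The simplex is compact, and $\nu$ is stable and attracts every solution. So there is a time $L'$ at which every solution of (2) is within $\gamma/2$ of $\nu$. Lemma S1.1(b), applied on $(s-L',s]$, then gives
$$\mathbb P(\|\nu_s-\nu\|>\gamma)\to0\qquad\text{as }s\to\infty .$$
Since $n_t/\log t\to\infty$, the integral $\int_0^\infty e^{-cn_t}dt$ is finite.

We can therefore fix an integer $s$ after which the identifier is $\gamma$-slow, and for which
$$C\,\mathbb P(\|\nu_s-\nu\|>\gamma)\le\varepsilon/4,\qquad C\int_s^\infty e^{-cn_t}dt\le\varepsilon/4 .$$
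Start Algorithm 1 at time $s$ with the full list $\mathcal L=\mathbb X^{K_s}$. Its size $M=q^{n_s}$ is a constant. Choose $T_0\ge s+C$ such that $CMe^{-cn_T}\le\varepsilon/4$ for all $T\ge T_0$. Theorem 3.2, with $\mathcal F_s$ as the prior information, gives $\operatorname{Err}_T\le\varepsilon$ for every integer $T\ge T_0$.

Before $T_0$ the dimension is bounded, so the exact filter can be computed recursively at bounded cost per event. Return the exact filter until $T_0$ and the output of Algorithm 1 afterwards. The resulting filter has expected work per unit time and expected memory $O(n_t)$, and its error is at most $\varepsilon$ at every integer time. ∎
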